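# Adversarial Bandits without Time Stamps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which each loss is reported after an unknown delay, and the report names the arm but not the round. For $K$ arms, $T$ rounds and total delay $D$, the minimax regret with time stamps is $\Theta(\sqrt{KT}+\sqrt{D\ln K})$. Without them, the best bound known to us is $\tilde O(\sqrt{Kd_{\max}(T+D)})$, where $d_{\max}$ is the largest delay. We close this gap. Our algorithm attains $O(\sqrt{KT}+\sqrt{D\ln K})$ without time stamps and without knowing $T$ or $D$. The bound holds even if the adversary chooses the delays after seeing the actions. For contextual bandits with a finite policy class $\Pi$, we obtain $O(\sqrt{(KT+D)\ln|\Pi|})$, with an exponential tail. When delays are fixed in advance, a tuned variant pays only $O(\ln T)$ for each report that is lost or excessively late. The main tool is an estimator that uses the number of outstanding reports of each arm to keep its cumulative value below that of the time-stamped importance-weighted estimator.

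## 1 Introduction

Many systems learn the outcome of a decision long after making it, and cannot tell which occasion the outcome belongs to. An advertiser may be told which advertisement produced a result, but not which impression. A dispatcher may learn which server finished a job, but not which job. The waiting time may also depend on the decision and on its outcome.

The adversarial bandit is the basic model for such problems. In round $t$ a learner draws an arm $a_t\in[K]$ from a distribution $p_t$ and suffers a loss $\ell_t(a_t)\in[0,1]$. Its regret against arm $i$ is

$$\operatorname{Reg}_T(i)=\sum_{t=1}^T\ell_t(a_t)-\sum_{t=1}^T\ell_t(i).$$

Suppose each loss arrives late, together with the index of its round. The optimal regret is then $\Theta(\sqrt{KT}+\sqrt{D\ln K})$ [5, 17]. Li, Chen and Giannakis [11] introduced the version in which the index is missing, and proved a bound of $\tilde O(\sqrt{Kd_{\max}(T+D)})$. For a constant delay $d\ge1$ this is $\tilde O(d\sqrt{KT})$, compared with $O(\sqrt{KT}+\sqrt{dT\ln K})$ with time stamps. A single delay of order $T$ makes it vacuous.

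Three obstacles stand in the way of the optimal rate. First, the standard estimator divides a loss by the probability that its arm had when it was pulled, and that probability is now unknown.

Second, dividing by the current probability can greatly overestimate a loss. A report created at probability $1/2$ and delivered at probability $\varepsilon$ receives weight $1/\varepsilon$ instead of $2$. A few such reports can discredit the best arm.

Third, the usual analyses rely on the distribution at delivery being independent of the arm that was pulled. This fails when delays react to actions.

We do not try to recover the origin of a report. Suppose the probability of an arm falls by a fraction $v$ while $N$ of its reports are outstanding. The learner records a *debt* of $Nv$ and repays it by ignoring that much future loss on the arm. This compensates for every possible overestimate, and the total debt is controlled by the total delay.

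Our contributions are as follows.

- **Minimax regret.** Mirror descent with debts has expected regret $O(\sqrt{KT}+\sqrt{D\ln K})$ against every arm. It needs no time stamps and no tuning. Losses and delays may be adaptive, and $D$ counts only the delays actually incurred (Theorem 1).
- **Contexts and high probability.** In the same model, exponential weights with debts has regret $O\big(\sqrt{KT+D}\,(\sqrt{\ln|\Pi|}+\ln\frac1\delta)\big)$ against the best policy in hindsight, with probability $1-\delta$ (Theorem 2).
- **Excessive delays.** For delays fixed in advance and a suitable learning rate, any set $S$ of rounds can be removed from the total delay at a cost of $O(|S|\ln T)$ (Theorem 3).

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 treats $K$-armed bandits, and Section 5 treats policy classes and excessive delays. Section 6 concludes. The lemmas are proved in the appendix.

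## 2 Related Work

### 2.1 The Standard Bandit Problem

Auer et al. [2] introduced EXP3 and EXP4 and proved an $\Omega(\sqrt{KT})$ lower bound. Audibert and Bubeck [1] matched it with a method equivalent to Tsallis-entropy regularization. Neu [12] obtained high-probability bounds through implicit exploration, which adds a constant to the denominator of the estimator. We use that device in Section 5.

### 2.2 The Delayed Bandit Problem

With time stamps, Cesa-Bianchi et al. [5] studied constant delays. Thune et al. [14] and Bistritz et al. [3] treated variable delays, and [14] introduced the skipping of very late reports. Zimmert and Seldin [17] reached the optimal rate by combining the Tsallis and Shannon entropies. Without tuning, they also proved the refined bound

$$O\Big(\sqrt{KT}+\min_{S\subseteq[T]}\Big\{|S|+\sqrt{\textstyle\sum_{t\notin S}d_t\ln K}\Big\}\Big).$$

György and Joulani [6] gave high-probability bounds. Jin et al. [7] proposed dividing a loss by the larger of the probabilities at play and at delivery. Levy et al. [10] used this estimator to obtain $O(\sqrt{(KT+D)\ln|\Pi|})$ for policy classes, and gave a matching lower bound. Van der Hoeven and Cesa-Bianchi [15] allowed arm-dependent delays. Their bounds involve the delays that arms would have had if pulled, so they are not directly comparable with ours.

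Without time stamps, full-information problems are well understood. Quanrud and Khashabi [13] obtained $O(\sqrt{T+D})$ regret for online convex optimization. Wu, Huang and Liu [16] analyzed mirror descent in general norms, with one step at the current iterate for each arriving item. For stochastic bandits with independent delays, per-arm queues suffice [8], and reward-dependent delays are studied in [9]. For adversarial bandits, DEXP3 [11] divides each loss by the current probability and has the bound quoted above. If only sums of loss components are seen, with no arm names, the regret is of order $\sqrt{dKT}$ up to logarithms [4].

We take the per-report update and the split into a normal term and a delayed term from [13, 16]. The regularizer in Section 4 is from [17], and our denominator is a running-maximum version of the one in [7]. To our knowledge, the debt rules and the resulting guarantees are new.

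## 3 Formal Notations

Let $K\ge2$, and let $\Pi$ be a finite class of at least two maps from contexts to $[K]$. Put $H=\ln|\Pi|$ and $(u)_+=\max\{u,0\}$. Round $t$ proceeds as follows.

1. The adversary reveals a context $x_t$ and fixes a hidden vector $\ell_t\in[0,1]^K$.
2. The learner draws $a_t\sim p_t$. This creates a *report* with *label* $z_t=(x_t,a_t)$ and *value* $y_t=\ell_t(a_t)$.
3. The adversary delivers any of the undelivered reports, one at a time and in any order. The learner sees only their labels and values.

The regret against $\pi\in\Pi$ is $\operatorname{Reg}_T(\pi)=\sum_{t\le T}\big(y_t-\ell_t(\pi(x_t))\big)$. We write $\mathbb E_t$ for expectation given everything that precedes the draw of $a_t$, including $x_t$ and $\ell_t$.

**Assumption 1 (adaptive adversary).** Each choice of the adversary may depend on all earlier events. In particular, step 3 may depend on $a_t$.

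**Assumption 2 (fixed delays, used only in Section 5.2).** The delivery round of every report is fixed before the game.

**Example 1 ($K$-armed bandit).** There is one context, and $\Pi$ consists of the $K$ constant maps. Labels and policies are both identified with arms.

Report $s$ is delivered in round $s+d_s$, where $d_s\in\{0,1,\dots,\infty\}$. Let $\sigma_t$ be the number of undelivered reports at the start of round $t$, and put

$$D_t=\sum_{u\le t}\sigma_u=\sum_{s\le t}\min\{d_s,t-s\}.$$

The learner knows both quantities at the start of round $t$. Since $\sigma_1=0$ and $\sigma_{t+1}\le\sigma_t+1$,

$$\sigma_t\le\sqrt{2D_t}.\tag{1}$$

For a label $z=(x,a)$, let $\Pi_z=\{\pi:\pi(x)=a\}$. For a measure $\nu$ on $\Pi$, we abbreviate $\nu(\Pi_z)$ to $\nu(z)$.

Each algorithm keeps a *reference probability* $Q(z)>0$ for every label. A change of $Q$ is called a *move*. We write $Q_t$ for the value of $Q$ when $a_t$ is drawn.

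**Definition 1 (tickets).** After the pull in round $s$, the learner pushes *ticket* $s$ onto a stack belonging to $z_s$. When a report with label $z$ arrives, it *redeems* (removes) the top ticket of that stack. The stack size $N(z)$ therefore equals the number of undelivered reports with label $z$.

The *life* of a ticket lasts from its creation to its redemption, or to the end of round $T$. Let $\bar Q_s$ be the largest value of $Q(z_s)$ during the life of ticket $s$. An algorithm may declare a ticket *void*, which does not remove it from its stack. All other tickets are *valid*.

A ticket need not be redeemed by the report of its own round.

**Definition 2 (estimates).** Suppose a report of value $\hat y_r$ redeems ticket $r$ while $Q(z_r)=\hat Q_r$. The algorithm computes a *credit* $c_r\in[0,\hat y_r]$. Its estimate is $g_r=c_r/\bar Q_r$ if the ticket is valid, and $g_r=0$ otherwise. Thus

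$$g_r\le 1/Q(z_r)\quad\text{for every value that $Q$ takes during the life of ticket } r.\tag{2}$$

The move caused by a report takes place after the redemption. Sums over $r$ run over the tickets redeemed by the end of round $T$. All our proofs start from the identity

$$\begin{aligned}\operatorname{Reg}_T(\pi)={}&\underbrace{\sum_r g_r\big(\hat Q_r-\mathbf 1[\pi\in\Pi_{z_r}]\big)}_{\text{normal term}}+\underbrace{\sum_t y_t-\sum_r g_r\hat Q_r}_{\text{delayed term}}\\&+\underbrace{\sum_r g_r\mathbf 1[\pi\in\Pi_{z_r}]-\sum_t\ell_t(\pi(x_t))}_{\text{bias term}}.\end{aligned}\tag{3}$$

Let $M$ be the number of tickets ever declared void. Since values lie in $[0,1]$,

$$\text{delayed term}\le\sigma_{T+1}+M+\sum_r(\hat y_r-c_r)+\sum_{r\text{ valid}}\Big(1-\frac{\hat Q_r}{\bar Q_r}\Big).\tag{4}$$

## 4 Mirror Descent with Debts

### 4.1 The Debt Rule

Each label $z$ has a debt $b(z)$, initially zero.

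- At a move from $Q$ to $Q'$, add $N(z)\big(1-Q'(z)/Q(z)\big)_+$ to $b(z)$, for every $z$.
- When a report $(z,y)$ arrives, its credit is $(y-b(z))_+$. Then replace $b(z)$ by $(b(z)-y)_+$.

Let $V$ be the total debt created up to the end of round $T$. The following lemma holds for every sequence of pulls, moves and deliveries.

**Lemma 1.** Under the debt rule, every label $z$ satisfies

$$\sum_{r:\,z_r=z}g_r\le\sum_{t\le T:\,z_t=z}\frac{y_t}{Q_t(z)}.\tag{5}$$

Moreover, the delayed term is at most $\sigma_{T+1}+M+2V$.

The right side of (5) is the estimate that a learner with time stamps and no delay would form from the same pulls.

### 4.2 Minimax Regret for $K$ Arms

We work in Example 1 and take $Q=p$, the current distribution over arms. The regularizer is

$$\psi(p)=\sum_{i=1}^K\big(-2\alpha\sqrt{p(i)}+\beta\,p(i)\ln p(i)\big),$$

and $B_\psi$ denotes its Bregman divergence.

> **Algorithm 1: Mirror Descent with Debts**
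>
> For $t=1,2,\dots$:
>
> 1. Let $R_t$ be the smallest power of two with $R_t^2\ge Kt+D_t\ln K$. If $t=1$ or $R_t\ne R_{t-1}$, start a new *epoch*: set $\alpha=R_t/\sqrt K$ and $\beta=R_t/\ln K$, move $p$ to the uniform distribution, and void all outstanding tickets.
> 2. Draw $a_t\sim p$ and push ticket $t$.
> 3. For each delivered report $(i,y)$, redeem a ticket, compute $g$ by the debt rule, and move $p$ to
> $$p'=\arg\min_{w\in\Delta_K}\big\{g\,w(i)+B_\psi(w;p)\big\}.$$

Debts are updated at every move, including restarts, and are never reset.

**Theorem 1.** Under Assumption 1, for every $T$ and every arm $i^*$, Algorithm 1 satisfies

$$\mathbb E\operatorname{Reg}_T(i^*)\le45\,\mathbb E\sqrt{KT+D_T\ln K}.$$

*Proof.* Put $\rho=\sqrt{KT+D_T\ln K}$, and let $\alpha_t,\beta_t$ be the parameters in round $t$. The distinct values of $R_t$ sum to at most $2R_T\le4\rho$. We bound the three terms of (3).

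By (5), the bias term is at most $\sum_t\big(\mathbf 1[a_t=i^*]/p_t(i^*)-1\big)\ell_t(i^*)$, which has expectation zero.

For the other two terms we use the following properties of one step.

**Lemma 2.** Let $p'$ result from step 3 with arm $i$ and estimate $g\ge0$. Then $p'(j)\ge p(j)$ for all $j\ne i$, and $0\le1-p'(i)/p(i)\le g/\beta$. For every $w\in\Delta_K$,

$$g\big(p(i)-w(i)\big)\le B_\psi(w;p)-B_\psi(w;p')+g^2p(i)^{3/2}/\alpha.$$

Take $w$ to be the point mass on $i^*$. At the start of an epoch with parameter $R$,

$$B_\psi(w;p)=2\alpha(\sqrt K-1)+\beta\ln K\le3R.$$

A valid ticket $r$ is redeemed in the epoch of round $r$. It satisfies $g_r^2\hat Q_r^{3/2}\le\bar Q_r^{-1/2}\le p_r(a_r)^{-1/2}$. Also,

$$\mathbb E_t\frac{p_t(a_t)^{-1/2}}{\alpha_t}\le\frac{\sqrt K}{\alpha_t}=\frac K{R_t}\le\sqrt{\frac Kt}.$$

Telescoping within each epoch gives

$$\mathbb E[\text{normal term}]\le12\,\mathbb E\rho+2\sqrt{KT}\le14\,\mathbb E\rho.\tag{6}$$

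We bound the delayed term with Lemma 1. By (1), $\sigma_t\le2R_t$ and $\sigma_{T+1}\le3\rho$. A restart in round $t$ adds at most $\sigma_t$ to each of $M$ and $V$. Restarts therefore contribute at most $24\rho$ to $M+2V$.

The remaining debt is created in step 3. By Lemma 2, redeeming a valid ticket $r$ creates debt at most $g_r/\beta_r$ for each other outstanding ticket $s$ of the same arm. It creates no debt on other arms.

Charge this amount to round $u=\max\{r,s\}$. Both tickets are alive just after the pull in round $u$. Hence $g_r\le1/p_u(a_u)$ by (2), and $\beta_r=\beta_u$ because $r$ is valid. Each unordered pair is charged at most once.

Let $N_u$ denote the stack sizes at the start of round $u$. The total charge to round $u$ is at most $N_u(a_u)/(\beta_up_u(a_u))$, and

$$\mathbb E_u\frac{N_u(a_u)}{\beta_u\,p_u(a_u)}=\frac{\sigma_u}{\beta_u}\le\sigma_u\sqrt{\frac{\ln K}{D_u}},$$

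where the last expression is read as $0$ if $D_u=0$. This calculation involves only the draw of $a_u$, so later deliveries may depend on that draw in any way. Since $\sum_u\sigma_u/\sqrt{D_u}\le2\sqrt{D_T}$, step 3 creates expected debt at most $2\,\mathbb E\rho$. Therefore

$$\mathbb E[\text{delayed term}]\le(3+24+4)\,\mathbb E\rho.\tag{7}$$

Adding (6) and (7) proves the theorem. ∎

For constant delay $d$ and $T$ sufficiently large in terms of $K$ and $d$, every learner has worst-case expected regret $\Omega(\sqrt{KT}+\sqrt{dT\ln K})$, even with time stamps and oblivious losses [5]; see also [17]. This gives the following.

**Corollary 1.** In that range of parameters, consider adversaries with $D_T\le dT$. The minimax value of $\max_i\mathbb E\operatorname{Reg}_T(i)$ is $\Theta(\sqrt{KT}+\sqrt{dT\ln K})$, with or without time stamps, and whether delays are fixed or adaptive.

*Remark.* For oblivious losses, Theorem 1 bounds the expected regret against the best arm in hindsight. For adaptive losses it bounds the pseudo-regret. The next section handles a comparator chosen in hindsight.

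## 5 Exponential Weights with Debts

The learner now keeps a distribution $q$ on $\Pi$ and a rate $\eta\in(0,1]$. It plays $p_t(a)=q((x_t,a))$ and uses the reference probabilities $Q(z)=q(z)+\eta$. A report with label $z$ and estimate $g$ causes the move

$$q'(\pi)\propto q(\pi)\exp\big(-\eta g\,\mathbf 1[\pi\in\Pi_z]\big).\tag{8}$$

A report on one label can now lower the probabilities of other labels and create debt there. Controlling this debt is the additional difficulty.

### 5.1 High-Probability Regret for Adaptive Delays

> **Algorithm 2: Exponential Weights with Debts**
>
> For $t=1,2,\dots$:
>
> 1. Let $B_t$ be the smallest power of four with $B_t\ge H+Kt+D_t$. If $t=1$ or $B_t\ne B_{t-1}$, start a new epoch: in one move set $\eta=\sqrt{H/B_t}$ and make $q$ uniform, then void all outstanding tickets.
> 2. Draw $a_t\sim p_t$ and push ticket $t$.
> 3. For each delivered report, redeem a ticket, compute $g$ by the debt rule, and apply (8).

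**Theorem 2.** There is a universal constant $C$ such that, under Assumption 1, for all $T$, $\bar D\ge0$ and $\delta\in(0,1)$, Algorithm 2 satisfies

$$\Pr\Big[D_T\le\bar D\ \text{ and }\ \max_{\pi\in\Pi}\operatorname{Reg}_T(\pi)>C\sqrt{KT+\bar D}\,\Big(\sqrt H+\ln\tfrac1\delta\Big)\Big]\le\delta.$$

*Proof.* If $H>KT$, the claim follows from $\operatorname{Reg}_T\le T$. So assume $H\le KT$. The normal term is bounded as follows.

**Lemma 3.** For every $\pi$, an epoch with rate $\eta$ contributes at most

$$\frac H\eta+\frac{3\eta}2\sum_{t\text{ in the epoch}}\frac1{Q_t(z_t)}$$

to the normal term. Each move (8) satisfies $Q'(z)\le e^\eta Q(z)$ for all labels $z$.

For the delayed term, define a *window of round $s$* to be a time interval within one epoch. It begins at the pull of round $s$ or, if its epoch is a later one, just after the restart. The *fall* of such a window $I$ is

$$\operatorname{fall}_s(I)=\sum_{\text{moves in }I}\big(\ln Q(z_s)-\ln Q'(z_s)\big)_+.$$

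**Lemma 4.** There are nonnegative random variables $X_{s,r}$ such that every window $I$ of round $s$ satisfies

$$\operatorname{fall}_s(I)\le\eta\sum_{r\text{ valid, with its move in }I}X_{s,r}.$$

For $s\ne r$ and $u=\max\{s,r\}$, the variable $X_{s,r}$ is determined once $a_u$ is drawn. It satisfies $\mathbb E_uX_{s,r}\le2$ and $\eta_uX_{s,r}\le2$, where $\eta_u$ is the rate in round $u$. Also $\mathbb E_sX_{s,s}\le K+1$.

Split the life of each ticket into windows at the restarts. Since $1-v\le\ln(1/v)$, the debt created by the moves (8) is at most the sum of the falls of these windows.

Let $O_u$ be the set of tickets outstanding at the start of round $u$. If $r$ is redeemed during the life of $s\ne r$, the earlier of the two tickets belongs to $O_{\max\{r,s\}}$. By Lemma 4, this debt is therefore at most $\sum_u\eta_u\sum_{v\in O_u}(X_{v,u}+X_{u,v})$. Put

$$W_u=\frac{3\eta_u}{2Q_u(z_u)}+2\eta_u\sum_{v\in O_u}(X_{v,u}+X_{u,v}),\qquad \xi_u(\pi)=\frac{\mathbf 1[\pi(x_u)=a_u]\,y_u}{Q_u(z_u)}-\ell_u(\pi(x_u)).$$

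By (1), a restart with parameter $B$ adds at most $3\sqrt{2B}$ to $M+2V$. Summing (5) over the labels $z$ with $\pi\in\Pi_z$ bounds the bias term by $\sum_u\xi_u(\pi)$. Thus (3) and Lemmas 1 and 3 give

$$\operatorname{Reg}_T(\pi)\le\sigma_{T+1}+\sum_{\text{epochs }B}\Big(\sqrt{BH}+3\sqrt{2B}+\sum_{u\le T:\,B_u=B}\big(W_u+\xi_u(\pi)\big)\Big).\tag{9}$$

**Lemma 5.** Fix $B$ and $\varepsilon\in(0,1)$. With probability at least $1-2\varepsilon$, the sums over $\{u\le T:B_u=B\}$ satisfy

$$\sum_uW_u\le16\sqrt{BH}+13\sqrt B\ln\tfrac1\varepsilon,\qquad\max_\pi\sum_u\xi_u(\pi)\le\sqrt{BH}+\sqrt{B/H}\,\ln\tfrac1\varepsilon.$$

Let $4^J$ be the smallest power of four that is at least $H+KT+\bar D$. Apply Lemma 5 to each $B=4^j$ with $1\le j\le J$, taking $\varepsilon=\delta2^{j-J-2}$. The total failure probability is at most $\delta$.

If $D_T\le\bar D$, no other epochs occur, and $\sigma_{T+1}\le\sqrt{2\bar D}+1$. Since $H\ge\ln2$, the right side of (9) is then at most a universal constant times

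$$\sum_{j\le J}2^j\Big(\sqrt H+\ln\tfrac1\delta+J-j+2\Big)=O\Big(2^J\big(\sqrt H+\ln\tfrac1\delta\big)\Big).$$

Finally, $2^J\le2\sqrt{2KT+\bar D}$. ∎

Integrating the tail gives the following.

**Corollary 2.** If $D_T\le\bar D$ almost surely, then $\mathbb E\max_\pi\operatorname{Reg}_T(\pi)=O\big(\sqrt{(KT+\bar D)\ln|\Pi|}\big)$.

*Remark.* This is the rate obtained with time stamps in [10]. Algorithm 2 uses none of $T$, $\bar D$ and $\delta$.

### 5.2 Refined Regret for Excessive Delays

Under the debt rule, a report that never arrives is charged whenever the probability of its label falls. We now keep a separate debt for each level of importance weight, so that a report is charged at most once per level.

Call a level $\theta>0$ *open* for $z$ while $\theta\le1/Q(z)$. The debts $b(z,\theta)$ start at zero and may become negative.

> **Algorithm 3: Exponential Weights with Layered Debts**
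>
> Input: $\eta\in(0,1]$. Put $L=\ln(3/\eta)$ and $m=\lceil L/\eta\rceil$, and start from the uniform $q$. Play, push tickets and update as in Algorithm 2, with a single epoch and the following rules.
>
> 1. If ticket $s$ is outstanding at the start of round $s+m+1$, void it.
> 2. When a move opens level $\theta$ for $z$, add $N(z)$ to $b(z,\theta)$. When a move closes it, subtract $N(z)$.
> 3. When a report $(z,y)$ arrives, *withhold* $h_\theta=\min\{y,(b(z,\theta))_+\}$ at each open level, and subtract $h_\theta$ from $b(z,\theta)$. The credit is
> $$c=y-Q(z)\int_0^{1/Q(z)}h_\theta\,d\theta.$$

Each $b(z,\cdot)$ is a step function with $O(T)$ pieces, so the integral is a finite sum.

**Theorem 3.** Under Assumption 2, with adaptive losses and contexts, Algorithm 3 satisfies, for every $\pi\in\Pi$,

$$\mathbb E\operatorname{Reg}_T(\pi)\le\frac{2H}\eta+3\eta KT+16\sum_{t=1}^T\min\Big\{\eta d_t,\ \ln\frac9\eta\Big\}.$$

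*Proof.* Put $\Gamma=\sum_{t\le T}\min\{d_t,m\}$. Call round $s$ *short* if $d_s\le m$, and *long* otherwise. Note that $\Gamma/m\le L\Gamma/m\le\eta\Gamma$.

Lemmas 3 and 4 use only (2) and (8), so they apply here. In particular, the expected normal term is at most $H/\eta+\frac32\eta KT$.

The *flight* $F_s$ is the window from the pull in round $s$ to the delivery of its own report, or to the end of round $T$. Let $Q_s^{\max}$ be the largest value of $Q(z_s)$ during $F_s$. The learner does not observe these objects.

**Lemma 6.** Algorithm 3 satisfies, for every label $z$,

$$\sum_{r:\,z_r=z}g_r\le\sum_{s:\,z_s=z}\Big(\frac{y_s}{Q_s(z)}+\frac1{Q_s(z)}-\frac1{Q_s^{\max}}\Big).$$

Moreover, $\sum_r(\hat y_r-c_r)\le\sum_s\min\{L,\operatorname{fall}_s(F_s)\}$.

Let $Y_u$ be the set of outstanding tickets from rounds $u-m,\dots,u-1$ at the start of round $u$. Let $k_s$ be the number of rounds $r\ne s$, $r\le T$, with $s\le r+d_r\le s+d_s$.

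**Lemma 7.** We have $\sum_{u\le T}|Y_u|\le\Gamma$ and $\sum_{s\text{ short}}k_s\le3\Gamma$. Both $M$ and the number of long rounds are at most $\Gamma/m$. Also $\sigma_{T+1}\le\Gamma/m+\sqrt{2\Gamma}$.

We first bound the bias term. At most $k_s$ moves occur during $F_s$, so Lemma 3 gives

$$\frac1{Q_s(z_s)}-\frac1{Q_s^{\max}}\le\frac{\min\{1,\eta k_s\}}{Q_s(z_s)}.$$

The number $k_s$ is deterministic by Assumption 2, and $\mathbb E_s\big[\mathbf 1[\pi(x_s)=a_s]/Q_s(z_s)\big]\le1$. By Lemmas 6 and 7,

$$\mathbb E[\text{bias term}]\le\sum_s\min\{1,\eta k_s\}\le\Gamma/m+3\eta\Gamma\le4\eta\Gamma.$$

We next bound the four parts of (4). By Lemma 7 and the inequality $\sqrt{2\Gamma}\le\frac1{2\eta}+\eta\Gamma$,

$$\sigma_{T+1}+M\le\frac1{2\eta}+3\eta\Gamma.$$

In the second bound of Lemma 6, long rounds contribute at most $L\Gamma/m\le\eta\Gamma$. For a short round $s$, apply Lemma 4 to $F_s$. A valid ticket $r$ whose move lies in $F_s$ satisfies $s<r\le s+d_s$, or $r\in Y_s$, or $r=s$. The set $Y_s$ is known before $a_s$ is drawn. Summed over $s$, the three cases contribute at most $2\eta\Gamma$, $2\eta\Gamma$ and $\eta(K+1)T$ in expectation. Hence

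$$\mathbb E\sum_r(\hat y_r-c_r)\le5\eta\Gamma+\eta(K+1)T.$$

For a ticket $s$ that is valid when redeemed, $1-\hat Q_s/\bar Q_s$ is at most the fall over its life. A valid ticket $r$ whose move lies in that life satisfies $r\in Y_s$ or $s\in Y_r$. By Lemmas 4 and 7, the last sum in (4) has expectation at most $4\eta\Gamma$.

Adding these bounds gives

$$\mathbb E\operatorname{Reg}_T(\pi)\le\frac{H+1/2}\eta+\eta\Big(\frac52K+1\Big)T+16\eta\Gamma.$$

The theorem follows from $H\ge\ln2$, $K\ge2$ and $\eta m\le L+1\le\ln(9/\eta)$. ∎

**Corollary 3.** Let $T\ge2$, $S\subseteq[T]$ and $D_{\bar S}=\sum_{t\notin S}d_t<\infty$. With $\eta=\min\{1,\sqrt{H/(KT+D_{\bar S})}\}$, Algorithm 3 satisfies

$$\mathbb E\operatorname{Reg}_T(\pi)=O\Big(\sqrt{(KT+D_{\bar S})\ln|\Pi|}+|S|\ln T\Big).$$

Indeed, if $\eta=1$ or $KT+D_{\bar S}\ge T^2$, this follows from $\operatorname{Reg}_T\le T$. Otherwise $\ln(9/\eta)=O(\ln T)$, and Theorem 3 applies.

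*Remark.* The learner need not know $S$, but it must know $KT+D_{\bar S}$ up to a constant factor. Compared with the refined time-stamped bound of [17], Corollary 3 requires this tuning and loses logarithmic factors.

## 6 Conclusion

The minimax regret of delayed adversarial bandits, as a function of $K$, $T$ and the total delay, is the same with and without time stamps up to a constant factor. This remains true when delays are chosen after the actions are seen. Counting the outstanding reports of each label also recovers the time-stamped rate for policy classes and, with tuning, tolerates excessive delays. We leave open whether the bound of Corollary 3 can be reached without tuning, and whether its factor $\ln T$ is necessary.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

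[3] I. Bistritz, Z. Zhou, X. Chen, N. Bambos and J. Blanchet. Online EXP3 learning in adversarial bandits with delayed feedback. NeurIPS, 2019.

[4] N. Cesa-Bianchi, C. Gentile and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.

[5] N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR, 2019. Conference version with A. Minora, COLT, 2016.

[6] A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. ICML, 2021.

[7] T. Jin, T. Lancewicki, H. Luo, Y. Mansour and A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. NeurIPS, 2022.

[8] P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[9] T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.

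[10] O. Levy, L. Erez, A. Cohen and Y. Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. NeurIPS, 2025. arXiv:2510.09127.

[11] B. Li, T. Chen and G. B. Giannakis. Bandit online learning with unknown delays. AISTATS, 2019.

[12] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[13] K. Quanrud and D. Khashabi. Online learning with adversarial delays. NeurIPS, 2015.

[14] T. S. Thune, N. Cesa-Bianchi and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. NeurIPS, 2019.

[15] D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. AISTATS, 2022.

[16] P. Wu, H. Huang and Z. Liu. Online sequential decision-making with unknown delays. WWW, 2024. arXiv:2402.07703.

[17] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

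## Appendix A: Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Fix a label and drop it from the notation. At any moment, define three quantities:

- $\Lambda$ is the total value of its undelivered reports, so $0\le\Lambda\le N$.
- $G$ is the sum of $c_r/\hat Q_r$ over its redeemed tickets.
- $U$ is the sum of $y_t/Q_t$ over its pulls so far.

We claim that

$$G+\frac{(\Lambda-b)_+}Q\le U\tag{10}$$

at all times. This holds initially, and we check each kind of event.

*A pull of value $y$.* The right side increases by $y/Q$, and the left side by at most $y/Q$.

*A move.* If $Q'\ge Q$, the left side does not increase. Otherwise write $Q'=(1-v)Q$, so that $b$ increases by $Nv$. Since $\Lambda-b\le N$,

$$(\Lambda-b-Nv)_+\le(1-v)(\Lambda-b)_+.$$

Again the left side does not increase.

*A delivery of value $y$.* If $y\le b$, the credit is zero and $\Lambda-b$ is unchanged. If $y>b$, then $G$ increases by $(y-b)/Q$, while $(\Lambda-b)_+$ changes from $\Lambda-b$ to $\Lambda-y\ge0$. In both cases the left side is unchanged.

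This proves (10). Inequality (5) follows because $g_r\le c_r/\hat Q_r$.

For the second claim, $\hat y_r-c_r$ is exactly the debt repaid by the report. Hence $\sum_r(\hat y_r-c_r)\le V$.

Let $V_s$ be the sum of $(1-Q'(z_s)/Q(z_s))_+$ over the moves in the life of ticket $s$, so that $\sum_sV_s=V$. Apply the inequality $\prod_j(1-v_j)\ge1-\sum_jv_j$ to the downward moves after $Q(z_r)$ attains $\bar Q_r$. This gives $1-\hat Q_r/\bar Q_r\le V_r$. Substituting both bounds into (4) completes the proof. ∎

### A.2 Proof of Lemma 2

Write $\psi(p)=\sum_j\phi(p(j))$. Then

$$\phi'(v)=-\alpha v^{-1/2}+\beta(\ln v+1),\qquad\phi''(v)\ge\tfrac\alpha2v^{-3/2}.$$

Since $\phi'(v)\to-\infty$ as $v\to0$, the minimizer $p'$ has positive coordinates. So for some $\lambda$,

$$\phi'(p'(j))=\phi'(p(j))-g\mathbf 1[j=i]+\lambda\quad\text{for all }j.\tag{11}$$

If $\lambda<0$, every coordinate would decrease, and if $\lambda>g$, every coordinate would increase. Hence $0\le\lambda\le g$. It follows that $p'(j)\ge p(j)$ for $j\ne i$ and that $p'(i)\le p(i)$. Moreover,

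$$\beta\Big(1-\frac{p'(i)}{p(i)}\Big)\le\beta\ln\frac{p(i)}{p'(i)}\le\phi'(p(i))-\phi'(p'(i))\le g.$$

By (11) and the three-point identity,

$$g\big(p'(i)-w(i)\big)=B_\psi(w;p)-B_\psi(w;p')-B_\psi(p';p).$$

Put $\Delta=p(i)-p'(i)\ge0$. Keeping only coordinate $i$ gives $B_\psi(p';p)\ge\frac\alpha4p(i)^{-3/2}\Delta^2$. Maximizing over $\Delta$ yields $g\Delta-B_\psi(p';p)\le g^2p(i)^{3/2}/\alpha$, which proves the last claim. ∎

## Appendix B: Lemmas for Theorem 2

### B.1 Proof of Lemma 3

Let $Z\le1$ be the normalizing constant in (8). By (2), $g\,q(z)\le1$. Jensen's inequality gives $\ln Z\ge-\eta g\,q(z)\ge-\eta$. Hence $q'\le e^\eta q$ pointwise, and so $Q'\le e^\eta Q$.

The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives

$$\ln Z\le-\eta g\,q(z)+\tfrac12\eta^2g^2q(z)\le-\eta g\,q(z)+\tfrac12\eta^2g.$$

The value $\ln q(\pi)$ starts the epoch at $-H$ and is never positive. Summing its increments over the epoch, with $q(z_r)=\hat Q_r-\eta$, gives

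$$\sum_rg_r\big(\hat Q_r-\eta-\mathbf 1[\pi\in\Pi_{z_r}]\big)\le\frac H\eta+\frac\eta2\sum_rg_r.$$

Only tickets created in this epoch have $g_r>0$, and they satisfy $g_r\le1/Q_r(z_r)$. ∎

### B.2 Proof of Lemma 4

We first define the variables. Let $q_s$ be the value of $q$ at the pull of round $s$.

For $s<r$, let $(q^0,Q^0)$ be the state at the later of two moments: the pull of round $s$, and the start of the epoch of round $r$. Put

$$\nu_{s,r}(\cdot)=\frac{q^0(\cdot\cap\Pi_{z_s})}{Q^0(z_s)}.$$

For $r<s$, put

$$\nu_{s,r}(\cdot)=\frac{q_s(\cdot\cap\Pi_{z_r})}{Q_s(z_r)}.$$

With $u=\max\{s,r\}$, define

$$X_{s,r}=1+\frac{\nu_{s,r}(z_u)}{Q_u(z_u)}\quad(s\ne r),\qquad X_{s,s}=1+\frac1{Q_s(z_s)}.$$

Each $\nu_{s,r}$ has mass at most one and is determined before $a_u$ is drawn. The sets $\Pi_{(x_u,a)}$, $a\in[K]$, partition $\Pi$. Therefore

$$\mathbb E_u\frac{\nu_{s,r}(z_u)}{Q_u(z_u)}=\sum_a\frac{p_u(a)}{p_u(a)+\eta_u}\,\nu_{s,r}((x_u,a))\le1.$$

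The bound $\eta_uX_{s,r}\le2$ follows from $Q_u\ge\eta_u$ and $\eta_u\le1$. The bound on $\mathbb E_sX_{s,s}$ follows from $\mathbb E_s[1/Q_s(z_s)]\le K$.

Now let $I$ be a window of round $s$, with initial state $(q^0,Q^0)$ and final value $Q^1$. Below, $r$ ranges over the valid tickets whose moves lie in $I$; void tickets do not change $q$. Every normalizing constant is at most one, so

$$Q^1(z_s)\ge\eta+\sum_{\pi\in\Pi_{z_s}}q^0(\pi)\exp\Big(-\eta\sum_rg_r\mathbf 1[\pi\in\Pi_{z_r}]\Big).$$

Divide by $Q^0(z_s)=\eta+q^0(z_s)$ and apply Jensen's inequality. With $\mu=q^0(\cdot\cap\Pi_{z_s})/Q^0(z_s)$, this gives

$$\ln Q^0(z_s)-\ln Q^1(z_s)\le\eta\sum_rg_r\,\mu(z_r).$$

The fall equals this net decrease plus the sum of all increases of $\ln Q(z_s)$. Each increase is at most $\eta$ by Lemma 3. Hence

$$\operatorname{fall}_s(I)\le\eta\sum_r\big(1+g_r\,\mu(z_r)\big).$$

It remains to show that $1+g_r\mu(z_r)\le X_{s,r}$. Since ticket $r$ is valid, round $r$ lies in the epoch of $I$.

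- If $r>s$, then $\mu=\nu_{s,r}$ and $g_r\le1/Q_r(z_r)$.
- If $r=s$, then $\mu(z_r)\le1$ and $g_r\le1/Q_s(z_s)$.
- If $r<s$, then round $s$ lies in the same epoch, so $q^0=q_s$. Ticket $r$ is alive at the pull of round $s$, so $g_r\le1/Q_s(z_r)$ by (2). Thus
$$g_r\,\mu(z_r)\le\frac{q_s(\Pi_{z_s}\cap\Pi_{z_r})}{Q_s(z_s)\,Q_s(z_r)}=\frac{\nu_{s,r}(z_s)}{Q_s(z_s)}.$$

This proves the lemma. ∎

### B.3 Proof of Lemma 5

The event $B_u=B$ is determined before $a_u$ is drawn. On this event, with $\eta=\sqrt{H/B}$, Lemma 4 and (1) give

$$0\le W_u\le\tfrac32+8\sigma_u\le13\sqrt B,\qquad\mathbb E_uW_u\le8\eta(K+\sigma_u).$$

Since $Kt+D_t\le B$ throughout the epoch, the conditional means sum to at most $8\eta B=8\sqrt{BH}$.

Because $e^v\le1+2v$ on $[0,1]$, the variable $\exp\big(\sum_u(W_u-2\mathbb E_uW_u)/(13\sqrt B)\big)$ has expectation at most one. Markov's inequality gives the first bound with probability at least $1-\varepsilon$.

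The second bound is the implicit-exploration argument of [12]. Fix $\pi$, and write $p=p_u(\pi(x_u))>0$ and $\ell=\ell_u(\pi(x_u))$. Then

$$\frac{\eta\ell}{p+\eta}\le\frac{\eta\ell}{p+\eta\ell}\le\ln\Big(1+\frac{\eta\ell}p\Big).$$

It follows that $\mathbb E_ue^{\eta\xi_u(\pi)}\le(1+\eta\ell)e^{-\eta\ell}\le1$. By Markov's inequality and a union bound over $\Pi$, with probability at least $1-\varepsilon$ every $\pi$ satisfies $\sum_u\xi_u(\pi)\le(H+\ln\frac1\varepsilon)/\eta$. ∎

## Appendix C: Lemmas for Theorem 3

### C.1 Proof of Lemma 6

Fix a label $z$ and a level $\theta$. A *run* is a maximal time interval during which $\theta$ is open for $z$. A report delivered during a run is *fresh* if it was created in that run, and *old* otherwise. For run $j$, define:

- $n_j$ and $n_j'$, the values of $N(z)$ at its start and at its end;
- $o_j$, the number of old reports delivered in it;
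- $e_j$, the number of reports created in it and still undelivered at its end.

Then $o_j\le n_j$, and every completed run satisfies $n_j'=n_j-o_j+e_j$. If the level is open initially, then $n_1=0$. During run $k$, the debt $b(z,\theta)$ therefore equals $A_k$ minus the total withheld so far at this level, where

$$A_k=n_k+\sum_{j<k}(n_j-n_j')=n_k+\sum_{j<k}(o_j-e_j).$$

*First claim.* We bound the sum of $y-h_\theta$ over the reports delivered while $\theta$ is open. If the sum is positive, consider its last positive term, and suppose that it occurs in run $k$. Just after that delivery the debt is at most zero, so at least $A_k$ has been withheld. At most $n_k+\sum_{j<k}o_j$ old reports have been delivered by then, each of value at most one. Hence

$$\sum(y-h_\theta)\le\sum_{\text{fresh}}y+n_k+\sum_{j<k}o_j-A_k=\sum_{\text{fresh}}y+\sum_{j<k}e_j.$$

A fresh report from round $s$ has $\theta\le1/Q_s(z)$. A report counted in some $e_j$ with $j<k$ has $1/Q_s^{\max}<\theta\le1/Q_s(z)$, and it is counted only once. Integrating over $\theta$ gives

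$$\sum_{r:\,z_r=z}\frac{c_r}{\hat Q_r}\le\sum_{s:\,z_s=z}\Big(\frac{y_s}{Q_s(z)}+\frac1{Q_s(z)}-\frac1{Q_s^{\max}}\Big).$$

The claim follows from $g_r\le c_r/\hat Q_r$.

*Second claim.* Withholding occurs only when the debt is positive, and it never makes the debt negative. So the total withheld at level $\theta$ is at most

$$\max_k(A_k)_+\le\max_k\Big(n_k+\sum_{j<k}o_j\Big).$$

For each $k$, the last sum counts distinct reports, each of which was in flight at a move that opened $\theta$. Also $Q(z)\le1/\theta$ whenever $\theta$ is open. Summing over labels gives

$$\sum_r(\hat y_r-c_r)\le\sum_s\int_0^\infty\mathbf 1[\theta\text{ opens for }z_s\text{ during }F_s]\,\frac{d\theta}\theta.$$

A move from $Q$ to $Q'<Q$ opens the levels in $(1/Q,1/Q']$, so the integral is at most $\operatorname{fall}_s(F_s)$. Since $Q\in[\eta,1+\eta]$, it is also at most $\ln((1+\eta)/\eta)\le L$. ∎

### C.2 Proof of Lemma 7

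Fix a round $u$ and a label. From the start of round $\max\{1,u-m\}$, track two counts: the outstanding tickets created since then, and the undelivered reports created since then. Both start at zero, and both increase by one at a pull.

At a delivery, the ticket count decreases by one whenever it is positive, because the newest ticket is redeemed. The report count decreases by at most one. So the ticket count never exceeds the report count. Summing over labels gives

$$|Y_u|\le\#\{s:\ u-m\le s<u\le s+d_s\}.$$

Summing over $u$ gives $\sum_u|Y_u|\le\Gamma$.

A voided ticket $s$ belongs to each of $Y_{s+1},\dots,Y_{s+m}$, so $M\le\Gamma/m$. Each long round contributes $m$ to $\Gamma$, so there are at most $\Gamma/m$ long rounds.

A short round $s$ whose report is undelivered after round $T$ has $d_s\ge T-s+1$. If there are $n$ such rounds, then $\Gamma\ge n(n+1)/2$. This gives $\sigma_{T+1}\le\Gamma/m+\sqrt{2\Gamma}$.

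Finally, count the pairs $(s,r)$ with $s$ short, $r\ne s$ and $s\le r+d_r\le s+d_s$. For fixed $s$, at most $d_s$ of them have $r>s$. For fixed $r$, a round $s>r$ must lie in both $(r,r+d_r]$ and $[r+d_r-m,r+d_r]$. This leaves at most $\min\{d_r,m+1\}\le2\min\{d_r,m\}$ choices. The total number of pairs is at most $3\Gamma$. ∎
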